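\documentclass{article}

\usepackage{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\proofof}[1]{\textbf{\textup{Proof of #1}}}
\newcommand{\prob}{\textsc{Rec-APC}}
\newcommand{\bb}{\bm b}
\newcommand{\bP}{\bm P}
\newcommand{\bq}{\bm q}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Convergence in\\ Churn-Aware Recommendation Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the \prob{} model of Keinan and Ben-Porat, a recommender system serves a user of unknown type, who leaves at the first recommendation they dislike. The main theorem about this model says that, in well-separated instances, every optimal policy eventually repeats a single category.

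We give a short, self-contained proof of this theorem. It rests on one inequality, which compares an optimal policy with switching to a fixed category, through the supremum of the policy's immediate rewards. Used once, the inequality shows that the belief approaches a single user type. Used again, it shows that the belief stays there. The argument also extends to instances that are not well-separated.
\end{abstract}

\section{Introduction}

A recommender system (RS) that cannot identify its users has to learn about each of them within one session. Every recommendation reveals something about the user, but a poor one may end the session. \citet{keinan2025churn} capture this tension in a model called \prob{} (Recommendation with Aggregated Preferences under Churn). The RS knows a prior over finitely many user types, as well as the probability that each type likes each content category. It seeks to maximize the expected number of likes before the first dislike.

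Each like changes the belief of the RS about the user, so an optimal policy may change its recommendation as the session goes on. The main theorem of \cite{keinan2025churn} states that, under a separation condition, it does so only finitely often. The difficulty is that near-certainty need not last: The belief can come close to one type and then drift to another \cite[Proposition~6]{keinan2025churn}. The original proof therefore bounds the number of such excursions.

In this paper, we avoid analyzing the excursions. We look at the rounds in which the probability of a like is close to its supremum over the whole session. These rounds single out a type from which the belief cannot drift away.

\subsection{Our contribution}

Our main contribution is a simpler proof of \cite[Theorem~2]{keinan2025churn}, under the same assumptions.

\begin{theorem}[Informal statement of Theorem~\ref{thm:convergence}]
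In a well-separated instance, every optimal policy is eventually constant.
\end{theorem}

The original proof has five components: A lower bound on the growth of the optimal value at unconcentrated beliefs, a potential argument that counts these beliefs, Lipschitz continuity of the optimal value, an estimate showing that the myopic action is optimal near every vertex of the simplex, and an analysis of transitions between vertices. Our proof applies one inequality (Lemma~\ref{lemma:switch}) twice, and its only other tools are Jensen's inequality and a convergent subsequence. It needs no potential function, no continuity or monotonicity of the optimal value, and no analysis of transitions. The estimate near a vertex is required at only one vertex, where it takes two lines.

As a secondary contribution, Section~\ref{sec:general} applies the same argument without separation and shows that every instance has an eventually constant optimal policy. The proof of Theorem~\ref{thm:convergence} does not depend on that section.

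\subsection{Related work}

Two lines of research bear directly on the theorem.

\paragraph{Bandits that stop at the first failure}
\citet{berry1983run}, generalizing \citet{berry1981geometric}, maximize the expected payoff collected from Bernoulli arms before the first failure. For independent arms and superregular discount sequences, they show that some optimal strategy uses only one arm. In \prob{}, the hidden type makes the arms dependent, and switching can be necessary.

\paragraph{Recommendation with departing users}
\citet{benporat2022departing} introduce departing bandits. For two types and two categories, they find an optimal policy that switches at most once, and they give an instance in which no constant policy is optimal.

The closest work is that of Keinan and Ben-Porat, who prove convergence for matrices with distinct entries in \cite{keinan2025modeling} and for well-separated instances in \cite{keinan2025churn}. The two proofs follow the same plan, and we know of no other. The model, the theorem and the standard identities of Section~\ref{sec:problem} are taken from their work, and so are two ideas. The first is to compare an optimal policy with a constant one and exploit the differences between types. They do this through a variance computation \cite[Proposition~4]{keinan2025churn}, where we use Jensen's inequality. The second is that near-certainty about a type forces its favorite category \cite[Proposition~5]{keinan2025churn}. The new ingredient here is the use of the supremum of the immediate rewards, which both finds the final type and keeps the belief near it. We do not rely on any result of these papers.

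\section{Problem Definition}\label{sec:problem}

This section recalls the model and derives the basic facts that we need.

\subsection{The Model}

An instance is a tuple $\langle M,K,\bq,\bP\rangle$. Here $M$ is a finite set of \emph{user types}, $K$ is a finite set of \emph{categories}, $\bq\in\Delta(M)$ is a prior with positive entries, and $\bP\in[0,1]^{K\times M}$ is a preference matrix. As in \cite{keinan2025churn}, we assume throughout that $p_{\max}:=\max_{k,m}\bP(k,m)<1$, since otherwise a constant policy has infinite value.

A \emph{policy} is a sequence of categories $\pi=(\pi_t)_{t\ge1}$, and $\pi[t:]$ denotes its tail $(\pi_t,\pi_{t+1},\dots)$. In round $t$, a user of type $m$ likes the recommendation with probability $\bP(\pi_t,m)$, and otherwise leaves for good. If the type is drawn from $\bb\in\Delta(M)$, the expected number of likes is
\begin{equation}\label{eq:value}
V^\pi(\bb)=\sum_{n=1}^{\infty}\sum_{m\in M}\bb(m)\prod_{j=1}^{n}\bP(\pi_j,m).
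\end{equation}
A policy is \emph{optimal for $\bb$} if it maximizes $V^\pi(\bb)$, and \emph{optimal} if it is optimal for $\bq$. Optimal policies exist, because the series converges uniformly and is therefore continuous on the compact space $K^{\mathbb N}$.

The policy that always recommends $k$ has value $\sum_m\bb(m)\,g(\bP(k,m))$, where
\[
g(x):=x+x^2+\dots=\frac{x}{1-x}.
\]
The function $g$ is strictly increasing and strictly convex on $[0,1)$.

\subsection{Bayesian Updates}

The \emph{immediate reward} of category $k$ at belief $\bb$ is $p_k(\bb):=\sum_m\bb(m)\bP(k,m)$. A policy $\pi$ induces a \emph{belief walk} $(\bb_t)$ and a sequence of immediate rewards $(r_t)$. As long as the rewards are positive, they are given by
\begin{equation}\label{eq:bayes}
\bb_1=\bq,\qquad r_t=p_{\pi_t}(\bb_t),\qquad \bb_{t+1}(m)=\bb_t(m)\,\frac{\bP(\pi_t,m)}{r_t}.
\end{equation}
The next observation records the principle of optimality and the chain rule.

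\begin{observation}\label{obs:tail}
Let $\bP\ne0$ and let $\pi$ be optimal. For every $t$, we have $r_t>0$, the tail $\pi[t:]$ is optimal for $\bb_t$, and
\[
V^{\pi[t:]}(\bb_t)=r_t+r_tr_{t+1}+r_tr_{t+1}r_{t+2}+\cdots.
\]
\end{observation}

\begin{proof}[\proofof{Observation~\ref{obs:tail}}]
Suppose inductively that $r_1,\dots,r_{t-1}>0$. By \eqref{eq:bayes}, the terms of $V^\pi(\bq)$ with $n\ge t$ in \eqref{eq:value} sum to $r_1\cdots r_{t-1}V^{\pi[t:]}(\bb_t)$. The other terms do not depend on the tail, so the tail is optimal for $\bb_t$. Some category has positive immediate reward at $\bb_t$: Take any nonzero row if $t=1$, and $\pi_{t-1}$ otherwise. Hence the tail has positive value, and $r_t>0$. Finally, \eqref{eq:bayes} gives $\bb_t(m)\prod_{j=t}^{n}\bP(\pi_j,m)=r_t\cdots r_n\,\bb_{n+1}(m)$, and summing over $m$ and $n\ge t$ yields the formula.
\end{proof}

\section{Convergence of Optimal Policies}\label{sec:convergence}

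We state the separation condition in Subsection~\ref{subsec:separation}, derive the key inequality in Subsection~\ref{subsec:switch}, and prove the theorem in Subsection~\ref{subsec:main}. With one category there is nothing to prove, so in this section $|K|\ge2$.

\subsection{Preliminaries: Separation}\label{subsec:separation}

\begin{definition}[Well-separated Instance]\label{def:separated}
An instance with $p_{\max}<1$ is \emph{well-separated} if
\begin{enumerate}
\item the entries within each row $\bP(k,\cdot)$ are distinct, and
\item each type $m$ has a unique \emph{favorite} category $k_m$ maximizing $\bP(\cdot,m)$.
\end{enumerate}
\end{definition}

These conditions say exactly that the separator of \cite{keinan2025churn} is positive. For such an instance, $\bP\ne0$, and we fix $c>0$ such that $\bP(\ell,m)\le\bP(k_m,m)-c$ for all $m$ and all $\ell\ne k_m$.

\subsection{Switching to a Fixed Category}\label{subsec:switch}

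An optimal policy cannot gain by abandoning its plan and repeating one category forever. The following lemma puts this in the form we need.

\begin{lemma}\label{lemma:switch}
Let $\bP\neq0$, let $\pi$ be optimal, and let $\rho:=\sup_{t\ge1}r_t\le p_{\max}<1$. For every round $t$ and category $k$,
\begin{equation}\label{eq:key}
\sum_{m\in M}\bb_t(m)\,g(\bP(k,m))\le\frac{r_t}{1-\rho}.
\end{equation}
\end{lemma}

\begin{proof}[\proofof{Lemma~\ref{lemma:switch}}]
The left-hand side is the value at $\bb_t$ of always recommending $k$. By Observation~\ref{obs:tail}, it is at most $V^{\pi[t:]}(\bb_t)\le r_t(1+\rho+\rho^2+\cdots)$.
\end{proof}

\subsection{Convergence in Well-Separated Instances}\label{subsec:main}

The update rule \eqref{eq:bayes} explains the role of $\rho$. If a type likes the current recommendation with probability at least $\rho$, then its weight in the belief cannot decrease, whatever the other types do.

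\begin{theorem}\label{thm:convergence}
Let $\pi$ be any optimal policy of a well-separated instance. There are a type $m$ and a round $T<\infty$ such that $\pi_t=k_m$ for all $t\ge T$. In particular, $\pi_{t+1}=\pi_t$ for all $t\ge T$.
\end{theorem}

\begin{proof}[\proofof{Theorem~\ref{thm:convergence}}]
The proof has two steps.

\medskip\noindent\textbf{Step 1: The belief approaches a single type.}
Choose rounds $t_1,t_2,\dots$, with repetitions allowed, such that $r_{t_i}\to\rho$. Passing to a subsequence, we may assume that $\pi_{t_i}$ is a fixed category $k$ and that $\bb_{t_i}$ converges to some $\bb\in\Delta(M)$. Then $p_k(\bb)=\rho$, and taking the limit in \eqref{eq:key} gives
\[
\sum_{m\in M}\bb(m)\,g(\bP(k,m))\le g(\rho)=g\Big(\sum_{m\in M}\bb(m)\bP(k,m)\Big).
\]
Thus Jensen's inequality holds with equality. As $g$ is strictly convex, $\bP(k,\cdot)$ equals $\rho$ throughout the support of $\bb$. The entries of this row are distinct, so the support is a single type $m$. Consequently, $\bb_{t_i}(m)\to1$ and $a:=\bP(k_m,m)\ge\bP(k,m)=\rho$.

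\medskip\noindent\textbf{Step 2: The belief stays there.}
Consider any round $t$ in which $x:=\bb_t(m)>\frac1{1+c}$, that is, $1-x<cx$. Applying \eqref{eq:key} to $k_m$ and keeping only the term of type $m$, we get
\[
r_t\ge(1-\rho)\,x\,\frac{a}{1-a}\ge xa.
\]
On the other hand, every category $\ell\ne k_m$ has
\[
p_\ell(\bb_t)\le x(a-c)+(1-x)<xa.
\]
Hence $\pi_t=k_m$. Since $r_t\le\rho\le a$, it follows that $\bb_{t+1}(m)=xa/r_t\ge x$, so the same reasoning applies to round $t+1$. Step~1 provides a round $T$ with $\bb_T(m)>\frac1{1+c}$, and by induction $\pi_t=k_m$ for all $t\ge T$.
\end{proof}

\begin{remark}
The proof also shows that $\bb_t(m)\to1$. This sequence has supremum $1$ by Step~1, and by Step~2 it never decreases once it exceeds $\frac{1}{1+c}$.
\end{remark}

\section{Instances without Separation}\label{sec:general}

Without separation, an optimal policy can switch forever, for example when all rows of $\bP$ are identical \cite{keinan2025churn}. We now show that it eventually switches only between categories that are identical for the remaining users. The two steps above carry over, with the limit belief $\bb$ in place of a single type.

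\begin{theorem}\label{thm:general}
Let $\pi$ be an optimal policy of any instance with $p_{\max}<1$. There is a round $T$ such that $\bP(\pi_t,m)=\bP(\pi_T,m)$ for all $t\ge T$ and every type $m$ that reaches round $T$ with positive probability.
\end{theorem}

\begin{proof}[\proofof{Theorem~\ref{thm:general}}]
We use strong induction on $|M|$. The claim is trivial if $\bP=0$ or $|K|=1$. Otherwise, Lemma~\ref{lemma:switch} applies, since it does not use separation. Choose $t_i$, $k$ and $\bb$ as in Step~1, let $S:=\supp(\bb)$, and let $K'$ be the set of categories whose rows equal $\rho$ throughout $S$. For every category $\ell$, Jensen's inequality and the limit of \eqref{eq:key} give
\[
g(p_\ell(\bb))\le\sum_{m\in M}\bb(m)\,g(\bP(\ell,m))\le g(\rho).
\]
So $p_\ell(\bb)\le\rho$, with equality only if $\ell\in K'$. In particular, $k\in K'$, and there is $\gamma>0$ such that $p_\ell(\bb)\le\rho-\gamma$ for all $\ell\notin K'$.

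Let $x_t:=\min_{m\in S}\bb_t(m)/\bb(m)$. Then $x_{t_i}\to1$, and $\bb_t-x_t\bb$ is a nonnegative vector of total mass $1-x_t$. Suppose that $x_t>\frac1{1+\gamma}$. Applying \eqref{eq:key} to $k$ gives $r_t\ge x_t\rho$, whereas every $\ell\notin K'$ has
\[
p_\ell(\bb_t)\le x_t(\rho-\gamma)+(1-x_t)<x_t\rho.
\]
Hence $\pi_t\in K'$ and $x_{t+1}=x_t\rho/r_t\ge x_t$. It follows that, from some round $T_0$ on, $\pi$ uses only categories in $K'$.

This settles the types in $S$. Let $M':=\supp(\bb_{T_0})\setminus S$. If $M'$ is empty, as it is when $|M|=1$, take $T=T_0$. Otherwise, note that every policy with categories in $K'$ earns the same value $g(\rho)$ from each type in $S$. Since $\pi[T_0:]$ is optimal for $\bb_{T_0}$, it is therefore also optimal in the instance with types $M'$, categories $K'$, and prior $\bb_{T_0}$ conditioned on $M'$. As $|M'|<|M|$, the induction hypothesis provides a round $T'$ for this tail, and $T=T_0+T'-1$ has the required property.
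\end{proof}

\begin{corollary}\label{cor:general}
Every instance with $p_{\max}<1$ has an eventually constant optimal policy. If, in addition, the entries of $\bP$ are positive and no two rows are identical, then every optimal policy is eventually constant.
\end{corollary}

\begin{proof}[\proofof{Corollary~\ref{cor:general}}]
Let $\pi$ be optimal, and take $T$ from Theorem~\ref{thm:general}. Replacing $\pi_t$ by $\pi_T$ for all $t\ge T$ changes no term of \eqref{eq:value}, which proves the first claim. If the entries are positive, every type reaches round $T$ with positive probability. The rows of $\pi_t$ and $\pi_T$ then coincide for all $t\ge T$, which proves the second.
\end{proof}

\section{Discussion and Future Work}

Convergence in well-separated instances follows from a weak consequence of optimality: The proof of Theorem~\ref{thm:convergence} uses only that, in every round, continuing is at least as good as switching to a fixed category. Any policy with this property is therefore eventually constant.

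Like the original statement, Theorem~\ref{thm:convergence} gives no bound on $T$. The longer analysis in \cite{keinan2025churn} does yield quantitative information that ours does not, namely a bound on the number of unconcentrated beliefs. A natural next step is to determine how soon the immediate rewards come close to their supremum, as this could lead to useful bounds on the time to convergence.

\end{document}
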